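# Escape to Infinity in Discrete-Time Stochastic Averaging and the Lifetime of Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long discrete-time stochastic extremum seeking with a small constant gain $\epsilon$ keeps working. Firstly, we study scalar polynomial systems whose leading coefficient is random with zero mean. Under a nondegeneracy condition, their solutions escape to infinity almost surely, even if the average system is globally exponentially stable. We prove an exponential limit law for the escape time and find its mean, including the prefactor. Secondly, we show that the algorithm of Liu and Krstic for a quadratic map diverges almost surely, except in one explicit noise-free case, after a mean time asymptotic to $C\epsilon^{-5/2}e^{V/\epsilon}$. In any dimension, the exponent for a small probing amplitude is an arctangent expression in the optimal cost and the noise level, and it does not depend on the Hessian. Finally, we show that the filters of the scheme for dynamic systems do not keep the estimate bounded.

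## I. Introduction

Stochastic averaging replaces a randomly perturbed recursion with a small gain by a deterministic average system. When the average system is stable, the recursion stays near its equilibrium for a time that grows as the gain decreases. Large deviation theory gives the exponential order of the exit time from a bounded domain ([2], [6]). Prefactors were computed formally for jump processes in [14]. They have been proved for transitions over a saddle point ([8], [16]) and for exit through a non-characteristic boundary ([11]). Noise-induced blow-up is treated in [3], for a system whose deterministic part already has exploding solutions.

Extremum seeking, which optimizes an unknown map from measurements of its value, is a main application of averaging ([7], [13]). Liu and Krstic [12] developed discrete-time stochastic averaging for locally Lipschitz systems. This allowed them to analyze extremum seeking on a quadratic map without assuming bounded iterates. Their probing signal and measurement noise are bounded, and their average system is globally exponentially stable. Their guarantee covers a time interval whose length tends to infinity as $\epsilon\to0$. Since the algorithm is meant to run indefinitely, we ask: *what is its actual lifetime, and what determines it?*

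The closest work is that of Lauand and Meyn on Spall's one-measurement algorithm [15], which has the same form. They observed divergence numerically in [9]. In [10, Proposition 1] they treat the noise-free cost $x^2$ with probes $\pm1$. They prove divergence from large initial conditions, and divergence with positive probability from any initial condition if the probing amplitude vanishes. For a constant amplitude they find an invariant interval. Related instabilities of superlinear stochastic difference equations appear in [4], [5]. These works do not give the time to divergence from a neighborhood of the optimum. The prefactor formulas above do not give it either, since here there is no saddle point and no fixed boundary.

In the first part of this paper, we find the lifetime of a class of scalar systems in four steps:

1. We show that the large deviation barrier between the equilibrium and infinity is finite.
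2. We introduce a far-field system and prove that its escape probability is asymptotically linear at the origin.
3. We compute the mean time needed to reach the far field.
4. We match the two regions.

Step 3 makes the WKB expansion of [14] rigorous on an interval that grows as $\epsilon\to0$. Step 4 uses the relaxed limits of Barles and Perthame [1]. The doubling argument used for very large states is of the kind found in [4], [5], [10].

In the second part, we apply these results to the algorithms of [12] and find the lifetime exponent for small amplitudes in every dimension. To our knowledge, these are the first asymptotic formulas for the time to divergence of an extremum seeking algorithm.

Section II formulates the problem, and Section III states the general results, which are proved in the Appendix. Sections IV and V treat static maps and dynamic systems. Section VI concludes.

*Notation.* We write $\langle x\rangle=1+|x|$. The letters $c,C$ denote positive constants independent of $\epsilon$, and $g_1\asymp g_2$ means $cg_2\le g_1\le Cg_2$. Subscripts on $P$ and $E$ give the initial state, and $LG(x)=E_xG(X_1)-G(x)$.

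## II. Problem Formulation of Escape to Infinity

Consider the scalar system
$$X_{k+1}=X_k+\epsilon f(X_k,Y_{k+1}),\qquad k=0,1,2,\ldots,\tag{1}$$
where the $Y_k$ are i.i.d. copies of a bounded random vector $Y$. Its average vector field is $\bar f(x)=Ef(x,Y)$.

**Assumption 1.** $f(x,y)=\sum_{j=0}^pc_j(y)x^j$, with $p\ge2$ and continuous $c_j$. The leading coefficient $\eta=c_p(Y)$ satisfies $E\eta=0$ and $E\log|\eta|>-\infty$.

**Assumption 2.** For every $x$, both $P\{f(x,Y)>0\}$ and $P\{f(x,Y)<0\}$ are positive.

**Assumption 3.** $x\bar f(x)<0$ for $x\ne0$, and $\lambda=-\bar f'(0)>0$.

Since $\bar f(x)/x$ is a negative polynomial, $x\bar f(x)\le-cx^2$. Thus the average system $\dot x=\bar f(x)$ is globally exponentially stable. We define the *lifetime* of (1) as
$$\tau_\epsilon=\inf\{k\ge0:|X_k|\ge\epsilon^{-2}\}.\tag{2}$$
It will be described through a potential and a far-field system.

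To define the potential, write $f=f(x,Y)$ and
$$K(x,b)=E\int_0^1fe^{tbf}\,dt .$$
Then $K(x,0)=\bar f(x)$, and $K(x,b)=(Ee^{bf}-1)/b$ for $b\neq0$. By Assumption 2, $\partial_bK>0$ and $K\to\pm\infty$ as $b\to\pm\infty$. Hence $K(x,\cdot)$ has a unique zero $\rho(x)$, which is smooth by the implicit function theorem. Set
$$K_j(x)=E\int_0^1t^jf^{j+1}e^{t\rho(x)f}dt,\qquad U(x)=\int_0^x\rho,\qquad B(x)=-\int_0^x\frac{K_2\,\rho'}{2K_1},\tag{3}$$
and let $\sigma_0^2=Ef(0,Y)^2$.

To define the far-field system, let
$$\delta=\epsilon^{1/(p-1)},\qquad Z^\epsilon_k=\delta X_k,\qquad \eta_k=c_p(Y_k).$$
For $\epsilon$ in a bounded set, (1) becomes
$$Z^\epsilon_{k+1}=Z^\epsilon_k+\eta_{k+1}(Z^\epsilon_k)^p+O\big(\delta\langle Z^\epsilon_k\rangle^{p-1}\big).\tag{4}$$
The far-field system and its escape probability are
$$Z_{k+1}=Z_k+\eta_{k+1}Z_k^p,\qquad q(z)=P_z\{|Z_k|\to\infty\}.\tag{5}$$
They depend only on $p$ and the law of $\eta$.

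## III. Statements of General Results on the Lifetime

### A. The potential and the far-field system

**Lemma 1.** Under Assumptions 1–3, $x\rho(x)>0$ for $x\neq0$, and $\rho'(0)=2\lambda/\sigma_0^2$. The limits $V_\pm=U(\pm\infty)>0$ and $B_\pm=B(\pm\infty)$ exist and are finite.

*Proof.* See Appendix B.

**Lemma 2.** Under Assumption 1, almost surely either $Z_k\to0$ or $|Z_k|\to\infty$. The function $q$ is continuous, is positive away from $0$, and tends to $1$ at $\pm\infty$. The limits
$$\kappa_\pm=\lim_{z\to0\pm}\frac{q(z)}{|z|}$$
exist and lie in $(0,\infty)$.

*Proof.* See Appendix C.

### B. Divergence and the lifetime law

**Theorem 3.** Under Assumptions 1 and 2, for every $\epsilon>0$ and every initial condition, $|X_k|\to\infty$ and
$$\lim_{k\to\infty}\frac1k\log\log|X_k|=\log p\quad\text{a.s.}$$

*Proof.* See Appendix D.

The main result says when the divergence occurs.

**Theorem 4.** Let Assumptions 1–3 hold, and define $T_\epsilon$ by
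$$\frac1{T_\epsilon}=\frac{\sigma_0}{2}\sqrt{\frac{\lambda}{\pi}}\;\epsilon^{\frac32+\frac1{p-1}}\Big(\kappa_+e^{-B_+-V_+/\epsilon}+\kappa_-e^{-B_--V_-/\epsilon}\Big).\tag{6}$$

(i) The mean lifetime satisfies
$$\lim_{\epsilon\to0}\ \sup_{x\in\mathbb R}\left|\frac{E_x\tau_\epsilon}{T_\epsilon}-\big(1-q(\delta x)\big)\right|=0 .$$

(ii) If $\delta x_\epsilon\to z\in\mathbb R$, then for every $t>0$,
$$\lim_{\epsilon\to0}P_{x_\epsilon}\{\tau_\epsilon>tT_\epsilon\}=(1-q(z))e^{-t}.$$

(iii) For all $x$ and all small $\epsilon$,
$$E_x\sum_{k<\tau_\epsilon}\min\{X_k^2,1\}\le C\epsilon T_\epsilon .$$

*Proof.* See Appendices E and F.

For a fixed initial condition we have $z=0$. Then $E_x\tau_\epsilon\sim T_\epsilon$, and $\tau_\epsilon/T_\epsilon$ is asymptotically exponential with mean one. By (iii), the solution spends almost all of its lifetime near the equilibrium. By Lemma 9(i) below, with probability tending to one it never returns below the threshold in (2).

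*Remark 3.1.* The diffusion approximation of (1) has drift $\bar f$ and variance $\epsilon\operatorname{Var}f(x,Y)$. Its scale density is bounded below by Assumption 3, so it is recurrent. Thus neither the average system nor the diffusion approximation shows the divergence.

## IV. Lifetime of Stochastic Extremum Seeking for a Static Map

### A. Scalar map

For the map $\varphi(x)=\varphi^*+\frac{\varphi''}2(x-x^*)^2$ with $\varphi''>0$, the estimation error of the algorithm in [12, Section IV] satisfies
$$X_{k+1}=X_k-\epsilon s_{k+1}\Big[\varphi^*+\frac{\varphi''}2(X_k+as_{k+1})^2+W_{k+1}\Big].\tag{7}$$
Here $a>0$ and $s_k=\sin v_k$, where the $v_k$ are i.i.d. $N(0,\sigma^2)$. We take the measurement noise $W_k$ to be bounded, i.i.d. and independent of $\{v_k\}$. Put $\mu_2=Es^2=(1-e^{-2\sigma^2})/2$.

Assumptions 1 and 3 hold with $p=2$, $\eta=-\varphi''s/2$ and $\bar f(x)=-a\varphi''\mu_2x$. The substitution $(x,s)\mapsto(-x,-s)$ changes $f$ into $-f$. Hence $V_+=V_-$, $B_+=B_-$ and $\kappa_+=\kappa_-$.

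To check Assumption 2, fix $x$ and a point $w$ in the support of $W$. The support of $s$ is $[-1,1]$. If $\varphi^*+w+\varphi''x^2/2\ne0$, then small values of $s$ give both signs of $f$. Otherwise
$$f=-\tfrac12a\varphi''s^2(2x+as),\tag{8}$$
which takes both signs exactly when $|x|<a/2$. For a given $x$, the second case occurs for at most one $w$. Thus Assumption 2 fails if and only if
$$W\text{ equals a constant }w\text{ a.s.}\quad\text{and}\quad\varphi^*+w\le-\frac{\varphi''a^2}{8}.\tag{9}$$

Suppose that (9) holds, and let $x_c=\sqrt{-2(\varphi^*+w)/\varphi''}\ge a/2$. By (8), $f\le0$ at $x_c$ and $f\ge0$ at $-x_c$, for every $s$. If $\epsilon\varphi''(x_c+a)\le1$, then $x\mapsto x+\epsilon f$ is nondecreasing on $[-x_c,x_c]$, so it maps this interval into itself. Together with Theorems 3 and 4, this proves the following result.

**Theorem 5.** For the error system (7):

(i) If (9) holds and $\epsilon\varphi''(x_c+a)\le1$, then a solution that starts in $[-x_c,x_c]$ stays there forever.

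(ii) If (9) does not hold, then $|X_k|\to\infty$ a.s., for every $\epsilon>0$ and every initial condition $x$. As $\epsilon\to0$,
$$E_x\tau_\epsilon\sim\frac{e^{B_+}}{\kappa_+\sigma_0}\sqrt{\frac{\pi}{a\varphi''\mu_2}}\;\epsilon^{-5/2}e^{V_+/\epsilon},\tag{10}$$
and $\tau_\epsilon/E_x\tau_\epsilon$ converges in law to an exponential variable with mean one.

In case (ii), Theorem 4 also describes the region of attraction. Its size is of order $1/\epsilon$, and from $X_0=z/\epsilon$ the probability of a lifetime of order (10) tends to $1-q(z)$.

*Remark 4.1.* Let $\varphi$ be any convex polynomial of degree $p\ge2$, and let $W$ be nonconstant. Then
$$\bar f'(x)=-\tfrac12E\big[s\big(\varphi'(x+as)-\varphi'(x-as)\big)\big]<0,$$
and Assumptions 1–3 hold after the zero of $\bar f$ is moved to the origin. So Theorem 4 gives the lifetime for all these maps. Theorem 3 also covers probes $\pm1$ and the noise-free cost $x^2+c$ with $c>0$. At constant gain, the invariant interval of [10] is therefore destroyed by any positive offset.

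### B. Multivariable map and small probing amplitude

Let $Q(x)=\frac12x^THx$ on $\mathbb R^n$, with $H$ symmetric positive definite. Let $s_k$ have $n$ independent components, each distributed as above. Consider
$$X_{k+1}=X_k-\epsilon s_{k+1}\big[\varphi^*+Q(X_k+as_{k+1})+W_{k+1}\big].\tag{11}$$
Put $\bar\varphi=\varphi^*+EW$ and $\sigma_W^2=\operatorname{Var}W$, and assume that $\sigma_W>0$ or $\bar\varphi>0$. Define
$$V_0=\int_0^\infty\frac{2\,du}{(\bar\varphi+u)^2+\sigma_W^2}=\frac2{\sigma_W}\Big(\frac\pi2-\arctan\frac{\bar\varphi}{\sigma_W}\Big),\tag{12}$$
where the last expression means $2/\bar\varphi$ if $\sigma_W=0$.

**Theorem 6.** For all $a,\epsilon>0$, every solution of (11) satisfies $|X_k|\to\infty$ a.s. For each $\gamma\in(0,1/2)$ there is $a^*>0$ such that, for $0<a<a^*$ and every $x\in\mathbb R^n$,
$$(1-\gamma)aV_0\le\liminf_{\epsilon\to0}\epsilon\log E_x\tau_\epsilon\le\limsup_{\epsilon\to0}\epsilon\log E_x\tau_\epsilon\le(1+\gamma)aV_0 .$$

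*Proof.* See Appendix G.

The average system of (11) is $\dot x=-a\mu_2Hx$. It contains the Hessian and the probing variance, but neither $\varphi^*$ nor the noise. For the exponent $aV_0$ the reverse is true, and the dimension does not appear either. Without noise, $aV_0=2a/\varphi^*$. Thus adding a constant to the cost can shorten the lifetime exponentially while leaving the average system unchanged.

## V. Unboundedness of Stochastic Extremum Seeking for Dynamic Systems

For a smooth plant $x_{k+1}=F(x_k,\hat\theta_k+as_{k+1})$ with smooth output map $h$ and equilibrium map $l$, the scheme of [12, Section V] is
$$\begin{aligned}\hat\theta_{k+1}&=\hat\theta_k+\epsilon\varrho\xi_k,\\ \xi_{k+1}&=(1-\epsilon w_1)\xi_k+\epsilon w_1(y_{k+1}-\zeta_k)s_{k+1},\\ \zeta_{k+1}&=(1-\epsilon w_2)\zeta_k+\epsilon w_2y_{k+1},\end{aligned}\tag{13}$$
with $\varrho,w_1,w_2>0$. In the closed-loop system, $y_{k+1}=h(x_k)+W_{k+1}$. In the reduced system, $y_{k+1}=h(l(\hat\theta_k+as_{k+1}))+W_{k+1}$. We take $s_k$ and $W_k$ as in Section IV-A.

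In both systems, $M_k=\hat\theta_k+(\varrho/w_1)\xi_k$ satisfies
$$M_{k+1}-M_k=\epsilon\varrho\,(y_{k+1}-\zeta_k)s_{k+1}.$$
Suppose that $W$ is nonconstant. At any state, some point of its support makes $y_{k+1}-\zeta_k$ nonzero at $s_{k+1}=0$. Taking $s_{k+1}$ small and of the same sign, we see that $M$ increases with positive probability. By Lemma 8 below, the state is almost surely unbounded.

In the reduced system with $\epsilon w_1,\epsilon w_2<2$, boundedness of $\hat\theta_k$ would imply that of $y_k$, $\zeta_k$ and $\xi_k$. We obtain the following result.

**Theorem 7.** Let $W$ be nonconstant and $\epsilon\max\{w_1,w_2\}<2$. From every initial condition, the state of the closed-loop system is a.s. unbounded, and the reduced system satisfies $\sup_k|\hat\theta_k|=\infty$ a.s.

## VI. Concluding Remarks

We have found the lifetime of scalar polynomial systems with a globally stable average system, and in particular that of stochastic extremum seeking on a quadratic map. The finite horizons in [12] cannot in general be replaced by infinite ones. For the static algorithm the lifetime is exponentially long, and its exponent depends on quantities that averaging discards.

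We assumed i.i.d. perturbations, whereas [12] allows ergodic ones. The constants $\kappa_\pm$ are characterized by (5) but are not in closed form. The prefactor for $n\ge2$ and the lifetime of the filtered scheme (13) remain open.

## Appendix: Proofs of the Results on the Lifetime

### A. Two auxiliary lemmas

**Lemma 8.** Let $\Xi_{k+1}=F(\Xi_k,Y_{k+1})$ in $\mathbb R^d$, with $F$ continuous. Suppose that a linear function $M$ satisfies $P\{M(F(\xi,Y))>M(\xi)\}>0$ for all $\xi$. Then $\sup_k|\Xi_k|=\infty$ a.s.

*Proof.* Fix a closed ball. The function $\xi\mapsto E\min\{1,(M(F(\xi,Y))-M(\xi))^+\}$ is continuous and positive, so it is at least some $2c>0$ on the ball. From any point of the ball, $M$ therefore increases by at least $c$ with probability at least $c$. Since $M$ is bounded on the ball, there is $j$ such that the ball is left within $j$ steps with probability at least $c^j$, from any of its points. Hence it is left a.s. ∎

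**Lemma 9.** Consider Markov chains in $\mathbb R^n$, driven by $\{Y_k\}$ and indexed by $\delta\in[0,\delta_0]$, such that
$$Z_{k+1}=Z_k+\eta_{k+1}\Pi(Z_k)+O\big(\delta\langle Z_k\rangle^{p-1}\big).$$
Here $p\geq2$, $\Pi$ is scalar with $|\Pi(z)|\asymp|z|^p$, and $\eta_k$ is a bounded function of $Y_k$. Assume that $E\log|\eta|>-\infty$ and that $P\{\eta\cdot e>0\}>0$ for every unit vector $e$.

(i) There is a nonincreasing function $\omega$, with $\omega(\infty)=0$, such that
$$P_z\{|Z_k|\ge2^k|z|\text{ for all }k\}\ge1-\omega(|z|),\qquad|z|\ge1 .$$
Almost every unbounded path satisfies $\liminf_k2^{-k}|Z_k|>0$.

(ii) For each $r>0$ there are $n_r\in\mathbb N$ and $c_r>0$ such that, for all sufficiently small $\delta\geq0$,
$$P_z\{|Z_k|\ge2^{k-n_r}\text{ for all }k\ge n_r\}\ge c_r,\qquad|z|\ge r .$$

*Proof.* (i) For $|z|\ge1$ we have $|Z_1|\ge c|\eta_1||z|^p-C|z|^{p-1}$. This is at least $2|z|$ if $|\eta_1|\ge C_1/|z|$, for a suitable $C_1$. By induction, the bound holds with
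$$\omega(R)=\sum_{k\ge0}P\{|\eta|<C_12^{-k}/R\}.$$
The series converges because $E\log|\eta|>-\infty$, and it tends to $0$ by dominated convergence. For the last assertion, apply the bound at the first time that $|Z_k|\ge R$, and let $R\to\infty$.

(ii) By compactness of the sphere, there is $c_0>0$ with $P\{\eta\cdot e\ge c_0\}\ge c_0$ for all unit vectors $e$. Choose $R\geq1$ with $\omega(R)\le1/2$. For $r\le|z|\le R$, take $e=\operatorname{sgn}(\Pi(z))z/|z|$. If $\delta$ is small, then $|Z_1|\ge|z|+cr^p$ with probability at least $c_0$. So $|Z_k|$ reaches $R$ within some $n_r$ steps with probability at least $c_0^{n_r}$. Now apply (i). ∎

Under Assumption 1, $\eta$ takes both signs, so Lemma 9 applies to (4) and (5).

### B. Proof of Lemma 1: estimates of the coefficients

The sign of $\rho$ follows from $K(x,0)=\bar f(x)$ and $\partial_bK>0$. Also $\rho'(0)=-\partial_xK(0,0)/\partial_bK(0,0)=2\lambda/\sigma_0^2$. For later use, define
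$$D(x)=E\int_0^1(1-t)f^2e^{t\rho(x)f}dt>0,\qquad D(0)=\sigma_0^2/2 .$$

The function $\tilde f(w,y)=w^pf(1/w,y)$ is a polynomial in $w$, and $\tilde f(0,Y)=\eta$. Define $\tilde K$ from $\tilde f$ as $K$ was defined from $f$. Then
$$K(x,b)=x^p\tilde K(1/x,x^pb),\qquad\tilde K(0,0)=0,\qquad\partial_b\tilde K(0,0)=E\eta^2/2>0 .$$
By the implicit function theorem, $\rho(x)=x^{-p}\tilde\rho(1/x)$ for large $|x|$, where $\tilde\rho$ is smooth near $0$ and $\tilde\rho(0)=0$.

Hence $x^{p+1}\rho$, $x^{-2p}K_1$, $x^{-3p}K_2$ and $x^{-2p}D$ are smooth functions of $w=1/x$ near $w=0$. The second and fourth equal $E\eta^2/2$ at $w=0$. By (3), $x^2B'$ is smooth in $w$ as well. Thus, on all of $\mathbb R$,
$$\begin{gathered}\rho^{(j)}=O(\langle x\rangle^{-p-1-j})\ \ (j=0,1,2),\qquad B'=O(\langle x\rangle^{-2}),\qquad B''=O(\langle x\rangle^{-3}),\\ D\asymp\langle x\rangle^{2p},\qquad D'/D=O(\langle x\rangle^{-1}),\qquad E[f^2;\pm f>0]\asymp\langle x\rangle^{2p}.\end{gathered}\tag{A.1}$$
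The last estimate uses Assumption 2 and continuity for bounded $x$, and the two signs of $\eta$ for large $|x|$. In particular, $\rho$ and $B'$ are integrable. ∎

### C. Proof of Lemma 2: the far-field system

*Dichotomy.* When stopped on leaving a bounded interval, $Z_k$ is a bounded martingale. Hence almost every bounded path converges, and then $\eta_{k+1}Z_k^p\to0$. Since $\limsup|\eta_k|>0$ a.s., the limit is $0$. By Lemma 9, almost every unbounded path tends to infinity, $q\to1$ at infinity, and $q\ge c_r$ on $\{|z|\ge r\}$.

The dichotomy gives a comparison principle. Let $\phi$ be bounded and upper semicontinuous, with $\phi(z)\le E\phi(z+\eta z^p)$ for all $z$. Iterating this inequality and using Fatou's lemma, we get
$$\phi(z)\le(1-q(z))\,\phi(0)+q(z)\limsup_{|u|\to\infty}\phi(u).\tag{A.2}$$

*Linear bounds.* We treat $z>0$, since $-Z_k$ is a chain of the same form. Choose $r_1>0$ such that all the maps $z\mapsto z+\eta z^p$ are strictly increasing on $[-r_1,r_1]$. On this interval they preserve order and sign.

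For $0<z<r\le r_1$, let $\nu_r=\inf\{k:|Z_k|\ge r\}$. If $\nu_r<\infty$, then $Z_{\nu_r}\in J_r:=[r,r+Cr^p]$. Otherwise $Z_k\to0$. Optional stopping and the Markov property give
$$z=E_z[Z_{\nu_r};\nu_r<\infty],\qquad q(z)=E_z[q(Z_{\nu_r});\nu_r<\infty].$$
Consequently $P_z\{\nu_r<\infty\}\le z/r$, and
$$\inf_{u\in J_r}\frac{q(u)}u\le\frac{q(z)}z\le\sup_{u\in J_r}\frac{q(u)}u,\qquad0<z<r.\tag{A.3}$$
Taking $r=r_1$ gives $c\le q(z)/z\le1/r_1$ on $(0,r_1)$.

*Continuity.* Let $q^*$ and $q_*$ be the upper and lower semicontinuous envelopes of $q$. Both vanish at $0$ and tend to $1$ at infinity. Since $q(z)=Eq(z+\eta z^p)$, Fatou's lemma shows that (A.2) applies to $q^*$ and to $-q_*$. It gives $q^*\le q\le q_*$. So $q$ is continuous, and hence uniformly continuous.

*Existence of $\kappa_+$.* For $\gamma>0$, choose $C_\gamma$ such that $|q(u')-q(u)|\le\gamma+C_\gamma|u'-u|$ for all $u,u'$. Run two chains $Z,Z'$ from $0<z<z'<r_1$ with the same $\eta_k$. Let $\nu$ be the first time that $Z'_k\ge r_1$.

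Then $0<Z_k\le Z'_k$ for $k\le\nu$, and both chains tend to $0$ on $\{\nu=\infty\}$. Hence $E[Z'_\nu-Z_\nu;\nu<\infty]=z'-z$, and
$$|q(z')-q(z)|=\big|E[q(Z'_\nu)-q(Z_\nu);\nu<\infty]\big|\le\gamma z'/r_1+C_\gamma(z'-z).$$
For small $r$, the oscillation of $q(u)/u$ on $J_r$ is therefore at most $\gamma/r_1+C(C_\gamma+1)r^{p-1}$. Since $\gamma$ is arbitrary, this oscillation tends to $0$ with $r$. By (A.3), $q(z)/z$ converges as $z\downarrow0$. ∎

### D. Proof of Theorem 3: almost sure divergence

By Lemma 8 with $M(x)=x$, the solution is a.s. unbounded. By Lemma 9(i), $\liminf2^{-k}|X_k|>0$. Since $\log|\eta|$ is integrable, $\log|\eta_k|=o(k)$ a.s. Thus
$$X_{k+1}=\epsilon\eta_{k+1}X_k^p(1+o(1)),\qquad\frac{\log|X_{k+1}|}{\log|X_k|}\to p .$$
Taking logarithms of the ratios and averaging proves the theorem. ∎

### E. Mean time to reach the far field

From now on, $\nu_r=\inf\{k:|Z^\epsilon_k|\ge r\}$. Put $\Lambda(z)=\kappa_\pm|z|$ for $\pm z\ge0$.

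**Lemma 10.** Under Assumptions 1–3, there is $r_0>0$ with the following property. For each fixed $r\in(0,r_0]$, as $\epsilon\to0$ and uniformly in $|z|<r$, we have $r\le|Z^\epsilon_{\nu_r}|\le2r$ and
$$\frac{E_{z/\delta}\,\nu_r}{T_\epsilon}=E_{z/\delta}\,\Lambda(Z^\epsilon_{\nu_r})-\Lambda(z)+o(1).$$

*Proof.* We construct functions $G^\pm$ with $LG^+\ge1-o(1)$ and $LG^-\le1+o(1)$.

Let $\chi=\epsilon\langle x\rangle^{p-1}=(\delta+\delta|x|)^{p-1}$. Choose $r_0$ so small that, for $|x|\le r_0/\delta$ and $\delta\le r_0$,
$$\chi\le1,\qquad|\epsilon f|\le C\chi\langle x\rangle\le\langle x\rangle/2 .\tag{A.4}$$
This gives the bound on $Z^\epsilon_{\nu_r}$. In Steps 1–3 we assume $|x|\le r_0/\delta$. Then $\chi\langle x\rangle^{-1/2}\le C\delta^{1/2}$, and the points $x_t=x+t\epsilon f$, $0\le t\le1$, satisfy $\langle x_t\rangle\asymp\langle x\rangle$.

*Step 1: an almost harmonic function.* Let $\ell=U/\epsilon+B$ and $\ell_\pm=\ell(\pm\infty)$. For a locally Lipschitz function $m$, define
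$$G_m(x)=\epsilon^{-2}\int_0^xe^{\ell}m .$$
Since $LG_m(x)=\epsilon^{-1}E\int_0^1fe^{\ell(x_t)}m(x_t)dt$, we have the identity
$$LG_m=m\,LG_1+\Gamma_m,\qquad\Gamma_m(x)=E\int_0^1\!\!\int_0^tf^2e^{\ell(x_t)}m'(x_{t'})\,dt'dt,\tag{A.5}$$
where $G_1$ corresponds to $m\equiv1$. By (A.1) and Taylor's formula,
$$\ell(x_t)-\ell(x)=t\rho f+\epsilon\Big(\frac{t^2f^2\rho'}2+tfB'\Big)+O\big(\chi^2/\langle x\rangle\big).\tag{A.6}$$
The first term on the right is bounded, and the second is $O(\chi/\langle x\rangle)$. Exponentiating, we find
$$LG_1=\epsilon^{-1}e^{\ell}\Big[K(x,\rho)+\epsilon\Big(\frac{K_2\rho'}2+K_1B'\Big)+O\big(\chi^2\langle x\rangle^{p-1}\big)\Big].$$
The first two terms vanish by the definitions of $\rho$ and $B$. Hence
$$|LG_1|\le C\chi\langle x\rangle^{2p-2}e^{\ell}.\tag{A.7}$$

*Step 2: an approximate solution of $LG=1$.* By Lemma 1, (A.1) and Laplace's method,
$$I:=\int_{\mathbb R}\frac{e^{-\ell}}D\sim\frac1{D(0)}\sqrt{\frac{2\pi\epsilon}{\rho'(0)}}=\frac2{\sigma_0}\sqrt{\frac{\pi\epsilon}\lambda}.$$
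Define $T$ and $\alpha_\pm$ by
$$\alpha_\pm=\epsilon^2\delta\,T\kappa_\pm e^{-\ell_\pm},\qquad\alpha_++\alpha_-=I .$$
By (6), $T/T_\epsilon\to1$. Let $\alpha(x)=\alpha_+$ for $x\ge0$ and $\alpha(x)=\alpha_-$ for $x<0$. Put
$$m(x)=-\alpha_-+\int_{-\infty}^x\frac{e^{-\ell}}D=\alpha_+-\int_x^\infty\frac{e^{-\ell}}D,\qquad A(x)=\alpha(x)e^{\ell(x)}\langle x\rangle^{2p-3/2}.$$
The function $B$ is bounded, and $U$ increases with $|x|$ on each half-line. Therefore
$$e^{\ell(x)}|m(x)\mp\alpha_\pm|\le C\langle x\rangle^{1-2p}\qquad\text{for all }x\text{ with }\pm x\ge0.\tag{A.8}$$
By (A.1) and (A.6),
$$e^{\ell(x_t)}m'(x_{t'})=\frac{e^{(t-t')\rho f}}{D(x)}\,(1+O(\chi)).$$
The definition of $D$ now gives $\Gamma_m=1+O(\chi)$. With (A.5), (A.7) and (A.8), we obtain
$$|LG_m-1|\le C\chi+C\delta^{1/2}A.\tag{A.9}$$

*Step 3: correction of the error.* The function $A$ can be exponentially large, so we add a term that dominates this error. Let
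$$\psi(x)=\int_0^x\alpha(u)\langle u\rangle^{-3/2}du .$$
Then $|\psi|\le2\alpha$, so $|\psi\,LG_1|\le C\delta^{1/2}A$.

The integrand of $\Gamma_\psi$ is nonnegative. Restrict it to $\{f>0\}$ if $x\ge0$, and to $\{f<0\}$ if $x<0$. On this event $\alpha(x_{t'})=\alpha(x)$, so (A.1) and (A.6) give $\Gamma_\psi\ge cA$. Hence $LG_\psi\ge cA/2$ for small $\epsilon$.

Set $G^\pm=G_m\pm\delta^{1/4}G_\psi$. By (A.9), for small $\epsilon$,
$$\pm(LG^\pm-1)\ge-C\chi+c\,\delta^{1/4}A .$$
If $\langle x\rangle\le\delta^{-1/2}$, then $\chi\le\sqrt\epsilon$. If $\langle x\rangle\ge\delta^{-1/2}$, then $\epsilon\log(\alpha e^{\ell})\to\min\{V_+,V_-\}>0$ uniformly, so $\delta^{1/4}A\to\infty$ uniformly. In both cases,
$$LG^+\ge1-C\sqrt\epsilon,\qquad LG^-\le1+C\sqrt\epsilon.\tag{A.10}$$

*Step 4: values in the far field.* By (A.8), for $0\le\pm z\le2r_0$,
$$\frac{G_m(z/\delta)}T=\kappa_\pm\int_0^{|z|}e^{\ell(\pm u/\delta)-\ell_\pm}du+O\Big(\frac1{\epsilon^2\delta T}\Big).$$
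The integrand is bounded. It tends to $1$ for each $u>0$, because (A.1) and $\delta^p/\epsilon=\delta$ give $\ell_\pm-\ell(\pm u/\delta)=O(\delta u^{-p}+\delta u^{-1})$. The bound $|\psi|\le2\alpha$ gives $|G_\psi(z/\delta)|\le CT$. Hence $G^\pm(z/\delta)/T_\epsilon\to\Lambda(z)$ uniformly on $|z|\le2r_0$.

Finally, apply optional stopping to the martingales $G^\pm(X_k)-\sum_{j<k}LG^\pm(X_j)$. By (A.10), $G^+$ gives $E\nu_r<\infty$ and the upper bound in the lemma. Then $G^-$ gives the lower bound. ∎

### F. Proof of Theorem 4: the lifetime law

Let $u_\epsilon(z)=E_{z/\delta}\tau_\epsilon/T_\epsilon$.

*Step 1: a priori bounds.* Fix $r\le r_0$. By Lemma 9(ii), there is $n_\epsilon=O(\log(1/\epsilon))$ such that $P_{z/\delta}\{\tau_\epsilon\le n_\epsilon\}\ge c_r$ for $|z|\ge r$.

Divide time into rounds. A round consists of waiting until $|Z^\epsilon_k|\ge r$ and then taking $n_\epsilon$ further steps. The mean number of rounds begun before $\tau_\epsilon$ is at most $1/c_r$. By Lemma 10, each round has conditional mean length at most $CT_\epsilon$. Therefore
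$$\sup_zu_\epsilon(z)\le C,\qquad\sup_xE_x\#\{k<\tau_\epsilon:|Z^\epsilon_k|\ge r\}\le n_\epsilon/c_r.\tag{A.11}$$
With Lemma 9(i), the first bound gives, uniformly in $|z|\ge1$,
$$u_\epsilon(z)\le C\omega(|z|)+o(1).\tag{A.12}$$

*Step 2: proof of (i).* Define the relaxed limits
$$\overline u(z)=\limsup_{\epsilon\to0,\ z'\to z}u_\epsilon(z'),\qquad\underline u(z)=\liminf_{\epsilon\to0,\ z'\to z}u_\epsilon(z').$$
They are bounded, are upper and lower semicontinuous respectively, and vanish at infinity by (A.12). For $|z|<\delta\epsilon^{-2}$,
$$u_\epsilon(z)=1/T_\epsilon+E_{z/\delta}\,u_\epsilon(Z^\epsilon_1).$$
By (4) and Fatou's lemma, (A.2) applies to $\overline u$ and to $-\underline u$. Since $q$ is continuous, it follows that, uniformly on compact sets,
$$(1-q)\,\underline u(0)-o(1)\le u_\epsilon\le(1-q)\,\overline u(0)+o(1).\tag{A.13}$$

Choose a sequence $\epsilon\to0$ and points $z_\epsilon\to0$ with $u_\epsilon(z_\epsilon)\to\overline u(0)$. Start the chain $Z^\epsilon$ at $z_\epsilon$. The Markov property at $\nu_r$, Lemma 10 and (A.13) give
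$$\overline u(0)\le E\Lambda(Z^\epsilon_{\nu_r})+\big(1-Eq(Z^\epsilon_{\nu_r})\big)\overline u(0)+o(1).$$
Since $q(Z^\epsilon_{\nu_r})\ge c_r$, we conclude that
$$\overline u(0)\le\sup_{r\le|z|\le2r}\frac{\Lambda(z)}{q(z)} .$$
By Lemma 2, the right side tends to $1$ as $r\to0$. The same argument with the inequalities reversed gives $\underline u(0)\ge1$. Thus $u_\epsilon\to1-q$ uniformly on compact sets by (A.13), and uniformly on $\mathbb R$ by (A.12).

*Step 3: proof of (ii).* Let $\hat\tau=\tau_\epsilon/T_\epsilon$. For $b>0$, put $J=\int_0^\infty e^{-bt}P\{\hat\tau>t\}dt$. The Markov property at $k=\lfloor tT_\epsilon\rfloor$ gives
$$E(\hat\tau-t)^+=E[u_\epsilon(Z^\epsilon_k);\hat\tau>t]+O(1/T_\epsilon).$$
Multiply by $e^{-bt}$ and integrate over $t\geq0$. The left side becomes $(E\hat\tau-J)/b$. By (A.11), the right side differs from $J$ by at most
$$\frac1b\sup_{|z'|\le r}|u_\epsilon(z')-1|+\frac{Cn_\epsilon}{c_rT_\epsilon}+o(1).$$
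Let $\epsilon\to0$ and then $r\to0$. By (i), we obtain $J\to(1-q(z))/(1+b)$. Hence
$$Ee^{-b\hat\tau}=1-bJ\to q(z)+\frac{1-q(z)}{1+b},$$
and (ii) follows from the continuity theorem for Laplace transforms.

*Step 4: proof of (iii).* Let $\Phi(x)=(1+x^2)^{1/4}$. Then $\bar f\,\Phi'\le-c\min\{x^2,1\}$, and $\Phi''\le0$ for $|x|\ge\sqrt2$. By (A.4), the second-order Taylor remainder of $L\Phi$ is nonpositive for $4\le|x|\le r_0/\delta$. Hence
$$L\Phi\le-c\,\epsilon\min\{x^2,1\}+C\epsilon^2,\qquad|x|\le r_0/\delta .$$
Use the rounds of Step 1 with $r=r_0$. By optional stopping, the conditional mean contribution of one round to the sum in (iii) is at most
$$C\epsilon^{-1}\Phi(r_0/\delta)+C\epsilon T_\epsilon+n_\epsilon=O(\epsilon T_\epsilon).$$
The mean number of rounds is bounded, so (iii) holds. ∎

### G. Proof of Theorem 6: the multivariable map

Write $u=Q(x)$ and $\Sigma(u)=E(\varphi^*+u+W)^2$. Our assumption gives $\Sigma(u)\asymp(1+u)^2\asymp\langle x\rangle^4$, and $V_0=\int_0^\infty2/\Sigma$.

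*Divergence.* At each $x$, some $w$ in the support of $W$ has $\varphi^*+u+w\ne0$. A small probe with a suitable sign of its first component then increases the first coordinate of $x$. So Lemma 8 applies. Lemma 9 applies to $Z_k=\epsilon X_k$, with $p=2$, $\delta=\epsilon$, $\Pi=Q$ and $\eta=-s$. Hence $|X_k|\to\infty$ a.s.

*A test function.* Let $N$ be large, $a\le1/N$ and $\vartheta=1\pm\gamma$. Define
$$\beta(u)=\frac{2\vartheta a}{\epsilon\Sigma(u)}+\frac N{1+u},\qquad g(u)=\exp\int_0^u\beta .$$
We work in the set $\mathcal D=\{x:\epsilon\langle x\rangle\le N^{-2}\}$. Up to (A.14), constants are independent of $N$, $a$ and $\epsilon$.

The vector field of (11) is $f=-s(\varphi^*+u+W)+O(a\langle x\rangle)$, and
$$Ef=-a\mu_2Hx,\qquad Eff^T=\mu_2\Sigma(u)\big(I_n+O(1/N)\big).$$
The increment of $Q$ is $\Delta=\epsilon f^THx+\epsilon^2Q(f)$. It satisfies $|\Delta|\le C\epsilon\langle x\rangle^3$ and
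$$\begin{aligned}E\Delta&=-\epsilon a\mu_2|Hx|^2+\tfrac12\epsilon^2\mu_2\Sigma\operatorname{tr}H\,(1+O(1/N)),\\ E\Delta^2&=\epsilon^2\mu_2\Sigma|Hx|^2(1+O(1/N))+O(\epsilon^3\langle x\rangle^7).\end{aligned}$$
We also have
$$\beta\epsilon\langle x\rangle^3\le\frac CN,\qquad\frac{|\Delta|}{1+u}\le\frac C{N^2},\qquad|\beta'|\le\frac{C\beta}{1+u}\le\frac{C\beta^2}N .$$
So $g''=(1+O(1/N))\,g(u)\beta(u)^2$ between $u$ and $u+\Delta$, and $\beta\epsilon^3\langle x\rangle^7=O(\epsilon^2\Sigma/N)$. Taylor's formula gives
$$\frac{L(g\circ Q)}{\mu_2\,g\beta}=\epsilon|Hx|^2\Big[(1+O(1/N))\frac{\epsilon\beta\Sigma}2-a\Big]+(1+O(1/N))\frac{\epsilon^2\Sigma\operatorname{tr}H}2.\tag{A.14}$$
Fix $N$ so large that both $O(1/N)$ terms are at most $\gamma/4$ in absolute value. Let $a^*=1/N$, and fix $a<a^*$.

*Upper bound.* Take $\vartheta=1+\gamma$. Since $\epsilon\beta\Sigma/2\ge\vartheta a$, the bracket in (A.14) is nonnegative, and $L(g\circ Q)\ge c\epsilon$ on $\mathcal D$. Up to and including the exit from $\mathcal D$, we have $g\le C\epsilon^{-2N}e^{\vartheta aV_0/\epsilon}$. By optional stopping, the mean exit time from $\mathcal D$ is at most $C\epsilon^{-2N-1}e^{\vartheta aV_0/\epsilon}$.

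Outside $\mathcal D$ we have $|\epsilon x|\ge N^{-2}/2$ for small $\epsilon$. Lemma 9(ii) and the division into rounds from Appendix F therefore give a bound of the same form for $E_x\tau_\epsilon$.

*Lower bound.* Take $\vartheta=1-\gamma$, and fix $R>Q(X_0)$. On $\{Q\le R\}$ we have $\epsilon\beta\Sigma/2\to\vartheta a$ uniformly. So the bracket in (A.14) is at most $-\gamma a/2$ for small $\epsilon$. Hence $L(g\circ Q)\le0$ on this set unless $u\le C\epsilon$. If $u\le C\epsilon$, then $g\le C$ and $\beta\le C/\epsilon$, so $L(g\circ Q)\le C\epsilon$.

Thus $L(g\circ Q)\le1$ on $\{Q\le R\}$ for small $\epsilon$. Optional stopping at the exit from this set gives $E\tau_\epsilon\ge g(R)-g(Q(X_0))$. Therefore
$$\liminf_{\epsilon\to0}\epsilon\log E\tau_\epsilon\ge(1-\gamma)\,a\int_0^R\frac2\Sigma .$$
Letting $R\to\infty$ finishes the proof. ∎
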